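\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\def\R{\mathbb{R}}
\def\K{\mathcal{K}}
\def\M{\mathcal{M}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Nonconvex Sensitivity Relations and Euler--Lagrange Conditions for Infinite Horizon Evolution Inclusions in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider infinite horizon problems for nonconvex Lipschitz evolution inclusions in an arbitrary separable Banach space. Along every optimal trajectory we construct an adjoint arc satisfying a partially convexified Euler--Lagrange inclusion, the maximum condition and, under an integrability hypothesis, the transversality condition. This removes the interiority, smoothness and subdifferentiability assumptions from the theorems of Frankowska and Sagara, and admits an unbounded generator. At every time the negative of the arc lies in a nonconvex subdifferential of the value function, which can be strictly smaller than those of Clarke and Michel--Penot even in the plane. Every Dini--Hadamard subgradient at the initial state starts such an arc, and the arcs it starts on finite intervals bound the lower directional derivatives of the value function from below. \\

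\noindent
{\bfseries MSC2020 Subject Classification:} Primary: 49J52, 49K21, 49K27; Secondary: 34G25, 49L20, 91B62
\end{abstract}

\section{Introduction}
In growth theory the adjoint variable $p$ of an optimal path $x_0$ serves as the price of capital. This reading rests on the identity $-p(t)=\nabla_xV(t,x_0(t))$, where $V$ is the value function; see Benveniste and Scheinkman \cite{bs79}. With a nonconvex technology the gradient may not exist, and the identity has to be replaced by an inclusion, called a sensitivity relation. When capital is distributed over locations, the state space is also infinite dimensional, and often nonreflexive.

Frankowska and Sagara \cite{fs} treated both difficulties for the problem of minimizing $\int_0^\infty L(t,x,\dot x)dt$ subject to $\dot x\in\Gamma(t,x)$ in a separable Banach space. Their Theorems 4.1 and 4.2 give an arc satisfying an adjoint inclusion, the maximum condition, the transversality condition, and the relation $-p(t)\in\partial^-_xV(t,x_0(t))$ with the Dini--Hadamard subdifferential. They assume that $V(0,\cdot)$ is subdifferentiable at the initial state, that the integrand is superdifferentiable in the state along $x_0$, and that $\Gamma$ is lower semicontinuous in time. In addition, either $\dot x_0(t)$ must remain feasible at all states near $x_0(t)$, which is their interiority assumption, or $\Gamma$ must come from a differentiable control system.

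We drop all of these assumptions and allow the dynamics $\dot x\in Ax+\Gamma(t,x)$, where $A$ generates any strongly continuous semigroup. Our main result, Theorem \ref{main}, has three features. Firstly, its Euler--Lagrange inclusion is partially convexified, and needs neither reflexivity of the space nor compactness or convexity of the velocity sets. Secondly, its sensitivity relation holds at every time with a \emph{nonconvex} subdifferential $\partial^\natural$, obtained by replacing the constant directions in the definition of Michel and Penot by continuous vector fields. The relation is false for the Dini--Hadamard and limiting subdifferentials (Example \ref{exdini}). Thirdly, the propagation of Dini--Hadamard subgradients found in \cite{fs} persists as a lower estimate of the directional derivatives of $V$ by adjoint arcs. This estimate gives back the relation of \cite{fs} whenever the arc is unique on the finite interval concerned. Theorem \ref{linear} shows that the arcs of \cite{fs} are special cases of ours. On the way we extend the upper estimate of $\partial^-_xV$ in \cite[Theorem 3.2]{fs} to the whole Michel--Penot subdifferential.

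In finite dimensions, partially convexified Euler--Lagrange conditions for nonconvex problems are due to Mordukhovich \cite{mo95}, Ioffe \cite{io97}, and Vinter and Zheng \cite{vz97}. Versions for reflexive separable spaces were obtained by Mordukhovich \cite{mo07} and, with a generator, by Mordukhovich and Wang \cite{mw15}. For Lipschitz data in finite dimensions, sensitivity relations with the Clarke subdifferential were proved by Clarke and Vinter \cite{cv87}, Vinter \cite{vi88}, and Bettiol, Frankowska and Vinter \cite{bfv15}, and with an infinite horizon by Cannarsa and Frankowska \cite{cf18} and Khlopin \cite{kh15}. Relations with smaller sub- and superdifferentials were derived under regularity of the dynamics or of the Hamiltonian in \cite{cf92,cfs15}. Several of these works allow endpoint or state constraints, which we do not consider.

Section 2 introduces the subdifferentials. Section 3 describes the problem and states the upper estimate. Section 4 contains the necessary conditions and examples showing their limits, and Section 5 a spatial growth model with diffusion. The proofs are in Appendices I and II.

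\section{Preliminaries}
Throughout, $E$ is a separable real Banach space, $B$ is its open unit ball, and $B^*$ is the closed unit ball of $E^*$. For $C\subset E^*$ we put $\sigma(v,C)=\sup_{\zeta\in C}\ip{\zeta}{v}$, with $\sigma(v,\emptyset)=-\infty$, and write $\overline{\mathrm{co}}^*C$ for the weakly$^*$ closed convex hull. Integrals in $E$ are Bochner integrals. Integrals in $E^*$ are Gelfand integrals, that is, they are evaluated on each vector of $E$. The symbols $\partial^\circ$ and $N$ denote the Clarke subdifferential and normal cone \cite{cl83}, and $d_C$ is the distance from a set $C$.

Let $\varphi$ be a real function that is Lipschitz of rank $k$ near $\bar x\in E$, and set
$$
\varphi_\theta(w):=\frac{\varphi(\bar x+\theta w)-\varphi(\bar x)}{\theta},\qquad \theta>0.
$$
On any bounded set, $\varphi_\theta$ is Lipschitz of rank $k$ once $\theta$ is small. By separability, each sequence $\theta_i\downarrow0$ has a subsequence along which $\varphi_{\theta_i}$ converges pointwise on $E$. We call the limit $U$ a \textit{blow-up} of $\varphi$ at $\bar x$. Since $\varphi_{r\theta}(w)=\varphi_\theta(rw)/r$, the function $U(r\,\cdot)/r$ is also a blow-up for every $r>0$.

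The lower and upper directional derivatives $\varphi^-(\bar x;v)$ and $\varphi^+(\bar x;v)$ are the lower and upper limits of $\varphi_\theta(v)$ as $\theta\downarrow0$. The \textit{Michel--Penot derivative} is
$$
\varphi^\diamond(\bar x;v):=\sup_{w\in E}\limsup_{\theta\downarrow0}\,[\varphi_\theta(w+v)-\varphi_\theta(w)].
$$
The \textit{Dini--Hadamard subdifferential} $\partial^-\varphi(\bar x)$ and the \textit{Michel--Penot subdifferential} $\partial^\diamond\varphi(\bar x)$ consist of the $\zeta\in E^*$ majorized by $\varphi^-(\bar x;\cdot)$ and by $\varphi^\diamond(\bar x;\cdot)$, respectively. The set $\partial^\diamond\varphi(\bar x)$ is nonempty, convex and weakly$^*$ compact, it is contained in $\partial^\circ\varphi(\bar x)\subset kB^*$, and it is a singleton exactly when $\varphi$ is Gateaux differentiable at $\bar x$; see \cite{mp92}.

A \textit{compact field} is a continuous map $\psi:E\to E$ with relatively compact range. For a compact field $\psi$, a nonempty compact set $Y\subset E$, and $\zeta\in E^*$, let
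\begin{align*}
\Delta^\natural(\psi,\zeta)&:=\sup_{w\in E}\limsup_{\theta\downarrow0}\,[\varphi_\theta(w+\psi(w))-\varphi_\theta(w)-\ip{\zeta}{\psi(w)}],\\
\Delta^\flat(Y,\zeta)&:=\sup_{w\in E}\limsup_{\theta\downarrow0}\,\min_{e\in Y}\,[\varphi_\theta(w+e)-\varphi_\theta(w)-\ip{\zeta}{e}].
\end{align*}

\begin{dfn}
The \textit{deformation subdifferential} $\partial^\natural\varphi(\bar x)$ is the set of $\zeta\in E^*$ with $\Delta^\natural(\psi,\zeta)\ge0$ for all compact fields $\psi$. The \textit{fine subdifferential} $\partial^\flat\varphi(\bar x)$ is the set of $\zeta\in E^*$ with $\Delta^\flat(Y,\zeta)\ge0$ for all nonempty compact sets $Y$.
\end{dfn}

The function $\Delta^\flat(\cdot,\zeta)$ is Lipschitz for the Hausdorff distance, so it suffices to test the finite subsets $Y$ of any dense subset of $E$. The idea of testing with continuous deformations comes from the weak slope of Degiovanni and Marzocchi \cite{dm94} and the related subdifferential of Campa and Degiovanni \cite{cd00}. The set $\partial^\flat\varphi(\bar x)$ is close in spirit to Treiman's linear generalized gradient \cite{tr95}.

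Ioffe's \textit{approximate subdifferential} $\partial_a\varphi(\bar x)$ \cite{io86} consists of the $\zeta$ with the following property: for every finite-dimensional subspace $F$ and $\eps>0$ there is $x\in\bar x+\eps B$ such that $\varphi(x+\cdot)|_F$ has a Dini--Hadamard subgradient at $0$ within distance $\eps$ of $\zeta|_F$. In finite dimensions it is the limiting subdifferential.

\begin{prop}\label{chain}
The sets $\partial^\flat\varphi(\bar x)$ and $\partial^\natural\varphi(\bar x)$ are weakly$^*$ compact, and
$$
\partial^-\varphi(\bar x)\subset\partial^\flat\varphi(\bar x)\subset\partial^\natural\varphi(\bar x)\subset\partial^\diamond\varphi(\bar x),\qquad \partial^\flat\varphi(\bar x)\subset\partial_a\varphi(\bar x).
$$
\end{prop}

\noindent
See Subsection \ref{A1} for the proof.

\begin{exmp}\label{bow}
Let $\varphi(x)=\big||x_1|+x_2\big|$ on $\R^2$; up to a linear term this function was used by Warga \cite{wa81}. At $\bar x=0$ we have $\varphi_\theta=\varphi$. Each of the four vectors $(\pm1,\pm1)$ is the gradient of $\varphi$ on an open cone, and taking $w$ far inside that cone shows that it lies in $\partial^\flat\varphi(0)$. Hence $\partial^\diamond\varphi(0)=\partial^\circ\varphi(0)=[-1,1]^2$. The fields $\psi_\pm(w)=(\pm1,|w_1|-|w_1\pm1|)$ satisfy $\varphi(w+\psi_\pm(w))=\varphi(w)$, so $\Delta^\natural(\psi_\pm,\zeta)\le\mp\zeta_1+|\zeta_2|$. Therefore
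$$
\partial^\natural\varphi(0)\subset\{\zeta\mid|\zeta_1|\le|\zeta_2|\le1\}.
$$
Thus $\partial^\natural\varphi(0)$ is nonconvex and omits at least half of the square.
\end{exmp}

\section{Value Functions for Evolution Inclusions}
\subsection{The Problem and the Hypotheses}
Let $A$ generate a strongly continuous semigroup $S$ on $E$ with $\|S(t)\|\le e^{\omega t}$, where $\omega\in\R$. Such a bound can always be arranged by an equivalent renorming. A \textit{process} on an interval with left endpoint $s$ is a pair $(x,u)$ such that $u$ is locally integrable and
$$
x(t)=S(t-s)x(s)+\int_s^tS(t-\tau)u(\tau)d\tau.
$$
If $A=0$, then $u=\dot x$. Let $L:\R_+\times E\times E\to\R$ and $\Gamma:\R_+\times E\rightsquigarrow E$. A process is \textit{admissible} if $u(\tau)\in\Gamma(\tau,x(\tau))$ a.e. The value function is
$$
V(t,\eta):=\inf\ \limsup_{T\to\infty}\int_t^TL(\tau,x(\tau),u(\tau))d\tau,
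$$
where the infimum is over admissible processes on $[t,\infty)$ with $x(t)=\eta$ along which $L$ is locally integrable. We fix an \textit{optimal process} $(x_0,u_0)$, that is, one attaining a finite value $V(0,\xi)$, and assume the following.

\begin{description}
\item[$\mathbf{(A_1)}$] $L$ is measurable in $t$ and continuous in $(x,y)$. The values of $\Gamma$ are nonempty and closed, and $\Gamma(\cdot,x)$ is measurable for each $x$.
\item[$\mathbf{(A_2)}$] There are a continuous $\rho:\R_+\to(0,\infty]$, locally integrable $l_1,\gamma\ge0$, and a measurable, locally bounded $l_2\ge0$ such that
\begin{align*}
|L(t,x,y)-L(t,x',y')|&\le l_1(t)\|x-x'\|+l_2(t)\|y-y'\|,\\
|d_{\Gamma(t,x)}(y)-d_{\Gamma(t,x')}(y)|&\le\gamma(t)\|x-x'\|
\end{align*}
for all $t\in\R_+$, $x,x'\in x_0(t)+\rho(t)B$ and $y,y'\in E$.
\item[$\mathbf{(A_3)}$] There is a continuous $k:\R_+\to\R_+$ such that, for every $t$, the function $V(t,\cdot)$ is finite and Lipschitz of rank $k(t)$ on $x_0(t)+\rho(t)B$.
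\end{description}

Put $M(t,s):=\exp\int_s^t(\omega+\gamma(\tau))d\tau$ and $l:=l_1+l_2\gamma$. The following variant of \cite[Theorem 3.1]{fs} derives $\mathrm{(A_3)}$ from the data.

\begin{prop}\label{lip}
Let $\mathrm{(A_1)}$ and $\mathrm{(A_2)}$ hold with $\rho\equiv\infty$, and let
\begin{equation}\label{int}
\int_0^\infty M(s,0)l(s)ds<\infty.
\end{equation}
Then $\mathrm{(A_3)}$ holds with $k(t)=\int_t^\infty M(s,t)l(s)ds$, and $M(t,0)k(t)\to0$ as $t\to\infty$.
\end{prop}

\noindent
This is proved in Subsection \ref{B1}. The hypotheses $\mathrm{(H_1)}$--$\mathrm{(H_7)}$ of \cite{fs} imply those of Proposition \ref{lip} with $A=0$ and $\omega=0$. So all our results apply in that setting, with $k(t)\to0$.

\subsection{An Upper Estimate of the Subdifferentials}
The Hamiltonian is $H(t,x,p):=\sup_{y\in\Gamma(t,x)}\{\ip{p}{y}-L(t,x,y)\}$. Subscripts $x$ and $y$ indicate partial derivatives and subdifferentials.

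\begin{thm}\label{upper}
Under $\mathrm{(A_1)}$--$\mathrm{(A_3)}$, the following hold for a.e.\ $t\in\R_+$.
\begin{enumerate}[\rm(i)]
\item $V^\diamond_x(t,x_0(t);u_0(t)-y)\le L(t,x_0(t),y)-L(t,x_0(t),u_0(t))$ for all $y\in\Gamma(t,x_0(t))$.
\item Every $p\in-\partial^\diamond_xV(t,x_0(t))$ satisfies
\begin{gather*}
H(t,x_0(t),p)=\ip{p}{u_0(t)}-L(t,x_0(t),u_0(t)),\\
p\in\partial^\circ_yL(t,x_0(t),u_0(t))+N_{\Gamma(t,x_0(t))}(u_0(t)).
\end{gather*}
\item If $u_0(t)$ is interior to $\Gamma(t,x_0(t))$ and $L(t,x_0(t),\cdot)$ is Gateaux differentiable there, then $V(t,\cdot)$ is Gateaux differentiable at $x_0(t)$, with derivative $-\nabla_yL(t,x_0(t),u_0(t))$.
\item If $A=0$, then the Michel--Penot subdifferential in $(t,x)$, defined by the same formulas, is
$$
\partial^\diamond V(t,x_0(t))=\{(H(t,x_0(t),-\zeta),\zeta)\mid\zeta\in\partial^\diamond_xV(t,x_0(t))\}.
$$
\end{enumerate}
\end{thm}

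\noindent
The proof is in Subsection \ref{B2}. In \cite[Theorem 3.2]{fs}, the estimates in (i) and (ii) concern $V^-_x$ and the possibly empty set $\partial_x^-V$. The next example shows that they do not extend to the Clarke subdifferential.

In all remaining examples $A=0$ and $\xi=0$. We let $\beta$ be a continuous function on $\R$ that is positive on $(0,1)$, zero elsewhere, and has integral $1$, and we put $b(t):=\int_t^\infty\beta$.

\begin{exmp}
Let $E=\R^2$, let $\{r_n\}$ enumerate the rationals, and set
$$
g(x)=\min\Big\{0,\ \inf_n\big(|x_1-r_n|+|x_2-2^{-n}|-2^{-n-2}\big)\Big\}.
$$
Take $\Gamma(t,x)=[-\beta(t),\beta(t)]\times\{0\}$ and $L(t,x,y)=\beta(t-1)g(x)$. Since $g(\cdot,0)=0$, the trajectory $x_0=0$ is optimal. For $0<t<1$,
$$
V(t,(x_1,2^{-n}))=\min\{0,\ (|x_1-r_n|-b(t))^+-2^{-n-2}\}.
$$
This function has slope $1$ just to the right of $r_n+b(t)$, and the points $(r_n+b(t),2^{-n})$ accumulate at $0$. So some $\zeta\in\partial^\circ_xV(t,0)$ has $\zeta_1\ge1$, whereas the maximum condition forces $p_1=0$.
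\end{exmp}

\section{Euler--Lagrange Conditions and Sensitivity Relations}
\subsection{Necessary Conditions for Lipschitz Data}
An \textit{adjoint pair} on an interval $I$ is a pair of functions $p,q:I\to E^*$ such that $q$ is weakly$^*$ measurable, $\|q\|$ is locally integrable, and
\begin{equation}\label{adj}
p(s)=S(t-s)^*p(t)-\int_s^tS(\tau-s)^*q(\tau)d\tau\qquad\text{for all $s\le t$ in $I$}.
\end{equation}
This is the mild form of $\dot p+A^*p=q$, and it makes $p$ weakly$^*$ continuous. If $A=0$, then $p$ is locally absolutely continuous with weak$^*$ derivative $q$ a.e. Define
\begin{gather*}
\Lambda(t,x,y):=L(t,x,y)+(k(t)+l_2(t))\,d_{\Gamma(t,x)}(y),\\
Q(t,p):=\{q\in E^*\mid(q,p)\in\partial^\flat_{x,y}\Lambda(t,x_0(t),u_0(t))\}.
\end{gather*}

\begin{dfn}\label{mult}
An adjoint pair $(p,q)$ on $I$ is a \textit{multiplier} on $I$ if:
\begin{enumerate}[\rm(i)]
\item $-p(t)\in\partial^\natural_xV(t,x_0(t))$ for every $t\in I$;
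\item $p(t)\in\partial^\circ_yL(t,x_0(t),u_0(t))+N_{\Gamma(t,x_0(t))}(u_0(t))$ for a.e.\ $t\in I$;
\item $q(t)\in\overline{\mathrm{co}}^*Q(t,p(t))$ for a.e.\ $t\in I$;
\item $H(t,x_0(t),p(t))=\ip{p(t)}{u_0(t)}-L(t,x_0(t),u_0(t))$ for a.e.\ $t\in I$;
\item $\|p(t)\|\le k(t)$ for every $t\in I$.
\end{enumerate}
\end{dfn}

\begin{thm}\label{main}
Let $\mathrm{(A_1)}$--$\mathrm{(A_3)}$ hold.
\begin{enumerate}[\rm(a)]
\item There is a multiplier on $\R_+$.
\item For every $x^*\in\partial^-_xV(0,\xi)$ there is a multiplier on $\R_+$ with $p(0)=-x^*$.
\item For every $x^*\in\partial^-_xV(0,\xi)$, $T>0$ and $\bar v\in E$ there is a multiplier on $[0,T]$ with
$$
p(0)=-x^*\quad\text{and}\quad\ip{-p(T)}{\bar v}\le V^-_x(T,x_0(T);\bar v).
$$
In particular, if all multipliers on $[0,T]$ with $p(0)=-x^*$ have the same value $p(T)$, then $-p(T)\in\partial^-_xV(T,x_0(T))$.
\end{enumerate}
In the situation of Proposition \ref{lip}, every multiplier on $\R_+$ satisfies the transversality condition $M(t,0)\|p(t)\|\to0$ as $t\to\infty$.
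\end{thm}

\noindent
The proof is in Subsection \ref{B3}.

\begin{rem}
By Proposition \ref{chain}, condition (iii) implies the partially convexified inclusion with $\partial_a\Lambda$ in place of $\partial^\flat\Lambda$. For $E=\R^n$ and $A=0$, the set $\partial_a\Lambda$ lies in the sum of $\partial_aL$ and the limiting normal cone to the graph of $\Gamma(t,\cdot)$ (see \cite{th91}), so (iii) implies the usual extended Euler--Lagrange condition. For $A=0$, Theorem \ref{upper}(iv) shows that every multiplier also satisfies the full sensitivity relation
$$
(H(t,x_0(t),p(t)),-p(t))\in\partial^\diamond V(t,x_0(t))\quad\text{a.e.}
$$
\end{rem}

\subsection{Dini--Hadamard Subgradients under a Tangency Assumption}
We now let $A=0$ and consider a first order condition along the optimal process.

\begin{description}
\item[$\mathbf{(A_4)}$] There are bounded linear operators $D(t)$ on $E$ and functionals $g(t)\in E^*$, with locally integrable norms, such that $D(\cdot)v$ and $\ip{g(\cdot)}{v}$ are measurable for each $v$, and for a.e.\ $t$ and all $v\in E$,
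\begin{gather*}
d_{\Gamma(t,x_0(t)+\theta v)}(u_0(t)+\theta D(t)v)=o(\theta)\quad\text{as }\theta\downarrow0,\\
L^+_{x,y}(t,x_0(t),u_0(t);v,D(t)v)\le\ip{g(t)}{v}.
\end{gather*}
\end{description}

\begin{thm}\label{linear}
Let $A=0$, let $\mathrm{(A_1)}$--$\mathrm{(A_4)}$ hold, and let $x^*\in\partial_x^-V(0,\xi)$. Let $p$ be the continuous solution of $p(t)=-x^*+\int_0^tq(\tau)d\tau$ with $q=g-D^*p$. Then $(p,q)$ is a multiplier on $\R_+$, and $-p(t)\in\partial^-_xV(t,x_0(t))$ for every $t$.
\end{thm}

\noindent
This is also proved in Subsection \ref{B3}. Under the interiority assumption of \cite{fs}, $\mathrm{(A_4)}$ holds with $D=0$ and any weakly$^*$ measurable selector $g$ of the superdifferential of $L$ in $x$. For their differentiable control systems, it holds with $D=\nabla_xf$ and their selector $g$ of the superdifferential of the composed integrand. In that case $q$ is locally Bochner integrable, so $\dot p$ is a strong derivative. Theorem \ref{linear} therefore contains Theorems 4.1 and 4.2 of \cite{fs}.

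\subsection{Examples}
\begin{exmp}[Condition (i) is stronger than the convex relations]
Let $\varphi$ be as in Example \ref{bow}, $\Gamma=\{0\}$ and $L=\beta(t)\varphi(x)$. Then $V(t,\cdot)=b(t)\varphi$, and we take $k=\sqrt2\,b$ and $l_2=0$. For $\|p\|\le k(t)$, the set $Q(t,p)$ contains the four vectors $\beta(t)(\pm1,\pm1)$. Hence $p=(-b,0)$, $q=(\beta,0)$ satisfies (ii)--(v), and $-p(t)\in\partial_x^\diamond V(t,0)$ for all $t$. This pair violates (i) at every $t<1$.
\end{exmp}

\begin{exmp}[Condition (i) fails for $\partial^-$, $\partial^\flat$ and $\partial_a$]\label{exdini}
Let $E=\R^2$ and
\begin{gather*}
\Gamma(t,x)=[-\beta(t-2),\beta(t-2)]\times\{\beta(t)|x_1|\},\\
L(t,x,y)=\beta(t-3)\big(x_2+\min\{0,1-|x_1|\}\big).
\end{gather*}
Then $V(0,x)=x_2$, the trajectory $x_0=0$ is optimal, and
$$
V(t,x)=x_2+\min\{0,\ 1-b(t-2)-|x_1|\}\qquad\text{for }1\le t\le3.
$$
Every hypothesis of \cite[Theorem 4.1]{fs} holds except interiority. On $[1,2]$ we have $\partial^-_xV(t,0)=\emptyset$ and $\partial_aV(t,\cdot)(0)=\{(\pm1,1)\}$. On $(2,3]$ both sets equal $\{(0,1)\}$. No continuous arc selects from either of them, even almost everywhere. Moreover, every multiplier on $\R_+$ has $-p(2)=(0,1)$, while $V^-_x(2,0;(1,0))=-1$. So the multipliers in Theorem \ref{main}(c) need not extend to $\R_+$.
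\end{exmp}

\begin{exmp}[Condition (iii) cannot be replaced by $-\dot p\in\partial^\circ_xH$]
We use a spiral of the kind that separates mixed from normal coderivatives in \cite{mo06}. Let $E=\R\times\ell^2(\mathbb Z)$, let $\{e_n\}$ be the unit vectors of $\ell^2(\mathbb Z)$, and put
$$
F(a)=\int_0^{|a|}\sum_{n\in\mathbb Z}\mathbf 1_{(2^{-n-1},2^{-n}]}(s)\,e_n\,ds.
$$
Then $F$ is Lipschitz, $\|F(a)\|\ge|a|/4$, and $\partial^\circ\ip{h}{F(\cdot)}(0)=\{0\}$ for every $h\in\ell^2(\mathbb Z)$. Take $\Gamma(t,x)=[-\beta(t),\beta(t)]\times\{\beta(t-1)F(x_1)\}$ and $L=\beta(t-2)(x_1+4\|x_2\|)$. The trajectory $x_0=0$ is optimal. The inclusion $-\dot p\in\partial^\circ_xH(t,0,p)$ gives $\dot p_1=\beta(t-2)$. With $p(t)\to0$ this yields $p_1=-1$ on $(0,1)$, contradicting the maximum condition.
\end{exmp}

\section{An Application: Spatial Growth with Diffusion}
The application in \cite{fs} concerns an economy in which capital does not move. We let it diffuse on the circle $\mathbb T$, as in \cite{bcf13}. Take $E=C(\mathbb T)$ and $A=\nu\,\partial^2/\partial\vartheta^2-\delta$ with $\nu>0$ and $\delta\ge0$, so that $\omega=-\delta$. Let the production function $F:\R\times\mathbb T\to\R_+$ be continuous and Lipschitz of rank $c$ in capital. It need not be concave or differentiable. Write $F(x)$ for $\vartheta\mapsto F(x(\vartheta),\vartheta)$. Investment is irreversible and cannot exceed a share $\bar s\in(0,1)$ of output:
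\begin{gather*}
\Gamma(x)=\{y\in C(\mathbb T)\mid0\le y\le\bar sF(x)\},\\
L(t,x,y)=-e^{-rt}\int_{\mathbb T}\mathcal U(F(x)-y)\,d\vartheta.
\end{gather*}
Here $r>0$, and $\mathcal U\in C^1(\R)$ has a bounded derivative. Hypotheses $\mathrm{(A_1)}$ and $\mathrm{(A_2)}$ hold with $\rho=\infty$ and $\gamma=\bar sc$. If $r+\delta>\bar sc$, then \eqref{int} holds and $k$ is a multiple of $e^{-rt}$.

For every optimal process, Theorem \ref{main} gives a multiplier whose values $p(t)$ are signed measures of total variation $O(e^{-rt})$. Put
$$
m_t:=p(t)-e^{-rt}\,\mathcal U'(F(x_0(t))-u_0(t))\,d\vartheta.
$$
By the maximum condition and convexity of $\Gamma(x_0(t))$, for a.e.\ $t$ the function $u_0(t)$ maximizes $\int y\,dm_t$ over $\Gamma(x_0(t))$. The supremum equals $\int\bar sF(x_0(t))\,dm_t^+$. Hence $m_t^+$ is carried by the locations where investment is maximal, and $m_t^-$ by those where it is zero. At the other locations the price of capital has a density, equal to discounted marginal utility.

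\appendix
\section{Appendix I}
\subsection{Proof of Proposition \ref{chain}}\label{A1}
The three inclusions of the chain follow, in order, by taking $w=0$ with finite $Y$, by taking for $Y$ the closure of $\psi(E)$, and by taking constant fields. On bounded subsets of $E^*$, weak$^*$ convergence is uniform on compact subsets of $E$. So $\Delta^\flat(Y,\cdot)$ and $\Delta^\natural(\psi,\cdot)$ are weakly$^*$ continuous on bounded sets, and both subdifferentials are closed subsets of $kB^*$.

Let $\zeta\in\partial^\flat\varphi(\bar x)$ and $\eps>0$. Give a finite-dimensional subspace $F$ an inner product $(\cdot,\cdot)$, with closed unit ball $Y$. For some $w$ and arbitrarily small $\theta$, the function
$$
e\mapsto\varphi_\theta(w+e)-\varphi_\theta(w)-\ip{\zeta}{e}+\eps(e,e)
$$
is positive on the unit sphere of $F$. It vanishes at $0$, so it has a minimizer $\bar e$ in the interior of $Y$. Then $\zeta|_F-2\eps(\bar e,\cdot)$ is a Dini--Hadamard subgradient at $0$ of $\varphi(x+\cdot)|_F$, where $x=\bar x+\theta(w+\bar e)$. Hence $\zeta\in\partial_a\varphi(\bar x)$. \qed

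\subsection{Two Lemmas on Blow-ups}
\begin{lem}\label{deform}
Let $\varphi$ be Lipschitz of rank $k$ near $\bar x$, let $U$ be a blow-up of $\varphi$ at $\bar x$, let $\psi$ be a compact field, and let $\delta,\eps>0$. There is a continuous $\eta:\R_+\times E\to E$ with $\eta(0,w)=w$ such that
$$
(U-\zeta)(\eta(\alpha,w))\le(U-\zeta)(w)-\delta\alpha+\eps
$$
for all $(\alpha,w)$ and all $\zeta\in kB^*$ with $\Delta^\natural(\psi,\zeta)\le-\delta$.
\end{lem}

\begin{proof}
For $r>0$ put $R(w)=w+r\psi(w/r)$. Since $U(r\,\cdot)/r$ is a blow-up, every such $\zeta$ satisfies $(U-\zeta)(R(w))\le(U-\zeta)(w)-r\delta$. Set $\eta(nr,w)=R^n(w)$ for $n=0,1,\dots$ and interpolate linearly in $\alpha$. The inequality then holds with $r(\delta+2k\sup\|\psi\|)$ in place of $\eps$. Take $r$ small.
\end{proof}

We use the following case of the approximate mean value theorem \cite{za88}. If $g$ is Lipschitz on a finite-dimensional space, then for all $w,v$ and $\eps>0$ there are $w'$ and $q\in\partial^-g(w')$ with $\ip{q}{v}\ge g(w+v)-g(w)-\eps$. The space $E\times E$ carries the sum norm.

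\begin{lem}\label{mvi}
Let $f$ be Lipschitz of rank $\kappa$ near $\bar z\in E\times E$, let $G$ be a blow-up of $f$ at $\bar z$, and let $p\in E^*$. Put
$$
\hat G(w)=\inf_{y\in E}[G(w,y)-\ip{p}{y}],\qquad Q=\{q\mid(q,p)\in\partial^\flat f(\bar z)\}.
$$
If $\hat G$ is finite at one point, then it is finite everywhere and $\hat G(w+v)-\hat G(w)\le\sigma(v,Q)$ for all $w,v\in E$.
\end{lem}

\begin{proof}
Finiteness follows because $G$ is Lipschitz. Choose increasing finite-dimensional subspaces $F_n\ni w,v$ with dense union, and set
$$
g_n(a)=\min_{y\in F_n}\big[G(a,y)-\ip{p}{y}+\|y\|/n\big],\qquad a\in F_n.
$$
The minimum is attained, since the bracket is at least $\hat G(a)+\|y\|/n$. Each $g_n$ is Lipschitz of rank $\kappa$, and $g_n\to\hat G$ at $w$ and $w+v$. Take $w_n\in F_n$ and $q_n\in\partial^-g_n(w_n)$ with $\ip{q_n}{v}\ge g_n(w+v)-g_n(w)-1/n$. Extend $q_n$ to an element of $\kappa B^*$. Along a subsequence, $q_n\to q$ weakly$^*$, and $\ip{q}{v}\ge\hat G(w+v)-\hat G(w)$.

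It remains to show that $q\in Q$. Let $y_n$ attain $g_n(w_n)$, and put $z_n=(w_n,y_n)$. For $e=(a,b)\in F_n\times F_n$ and $r>0$,
$$
\frac{G(z_n+re)-G(z_n)}{r}\ge\frac{g_n(w_n+ra)-g_n(w_n)}{r}+\ip{p}{b}-\frac{\|b\|}{n}.
$$
The left side is the increment of the blow-up $G(r\,\cdot)/r$ between $z_n/r$ and $z_n/r+e$. Let $Y\subset F_m\times F_m$ be finite and $n\ge m$. Letting $r\downarrow0$, we obtain
$$
\Delta^\flat(Y,(q,p))\ge\min_{(a,b)\in Y}\big[\ip{q_n-q}{a}-\|b\|/n\big].
$$
The right side tends to $0$ along the subsequence. Hence $(q,p)\in\partial^\flat f(\bar z)$.
\end{proof}

\subsection{Compact Sets of Adjoint Pairs}
Assume $\mathrm{(A_1)}$--$\mathrm{(A_3)}$. The function $\kappa:=1+l_1+l_2+(k+l_2)(1+\gamma)$ is locally integrable, and $\Lambda(t,\cdot,\cdot)$ is Lipschitz of rank $\kappa(t)$ on $(x_0(t)+\rho(t)B)\times E$. Put
\begin{align*}
W_\theta(t,w)&:=\theta^{-1}[V(t,x_0(t)+\theta w)-V(t,x_0(t))],\\
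\Lambda_\theta(t,w,y)&:=\theta^{-1}[\Lambda(t,x_0(t)+\theta w,u_0(t)+\theta y)-\Lambda(t,x_0(t),u_0(t))].
\end{align*}
When $t$ and $w$ range over bounded sets and $\theta$ is small, these functions are Lipschitz of ranks $k(t)$ and $\kappa(t)$, and $\Lambda_\theta$ is measurable in $t$. We always take $\theta$ this small, and we often omit the time argument of functions under an integral sign.

For an adjoint pair $(p,q)$ and a process $(z,y)$ on $[s,t]$, equation \eqref{adj} and Fubini's theorem give
\begin{equation}\label{dual}
\ip{p(t)}{z(t)}-\ip{p(s)}{z(s)}=\int_s^t[\ip{q}{z}+\ip{p}{y}]d\tau.
\end{equation}

For $I=[s,t]$, let $\K(I)$ be the set of adjoint pairs $\pi=(p,q)$ on $I$ with $\|p(t)\|\le k(t)$ at the right endpoint and $\|q\|\le\kappa$ a.e. By \eqref{adj}, such pairs correspond bijectively to the data $(p(t),q)$. Modulo null sets, these functions $q$ form the closed unit ball of the dual of the separable space $L^1(I,\kappa\,d\tau;E)$, under the pairing $\int_I\ip{q}{v}d\tau$; see \cite[Chapter 12]{fa99}. With the product of the weak$^*$ topologies, $\K(I)$ is thus convex, compact and metrizable. The arcs $p$ are uniformly bounded, and each map $\pi\mapsto p(\tau)$ is affine and weakly$^*$ continuous.

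For $\pi\in\K(I)$ and bounded measurable $v:I\to E$, define
$$
\Psi_I(\pi,v):=\int_I\big[\sigma(v(\tau),Q(\tau,p(\tau)))-\ip{q(\tau)}{v(\tau)}\big]d\tau\in[-\infty,\infty).
$$

\begin{lem}\label{psi}
The function $\Psi_I$ is well defined and upper semicontinuous in $\pi$. For finitely many $\alpha_j\ge0$,
$$
\Psi_I\Big(\pi,\sum_j\alpha_jv^j\Big)\le\sum_{j:\,\alpha_j>0}\alpha_j\Psi_I(\pi,v^j).
$$
Condition {\rm(iii)} of Definition \ref{mult} holds on $I$ if and only if $\Psi_I(\pi,v)\ge0$ for all $v$.
\end{lem}

\begin{proof}
In the definition of $\partial^\flat\Lambda$ one may restrict $Y$, $w$ and $\theta$ to countable families. So the graph of $\tau\rightsquigarrow Q(\tau,p(\tau))$ is measurable for the product of the Lebesgue and weak$^*$ Borel $\sigma$-algebras. Since $(E^*,w^*)$ is a Suslin space, the projection onto $I$ of any such set is measurable \cite[Theorem III.23]{cv77}. Hence the integrand is measurable. It is at most $2\kappa\|v\|$.

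As $\partial^\flat\Lambda$ is weakly$^*$ compact, $p\mapsto\sigma(a,Q(\tau,p))$ is weakly$^*$ upper semicontinuous for each $a\in E$. Fatou's lemma gives the semicontinuity of $\Psi_I$. The displayed inequality follows from sublinearity of support functions.

Condition (iii) clearly implies $\Psi_I(\pi,\cdot)\ge0$. Conversely, $\Psi_I(\pi,0)\ge0$ shows that $Q(\tau,p(\tau))\ne\emptyset$ a.e. Testing with $v=\mathbf 1_Ja$, for measurable $J\subset I$ and $a$ in a countable dense set, gives $\ip{q(\tau)}{a}\le\sigma(a,Q(\tau,p(\tau)))$ for a.e.\ $\tau$ and all $a\in E$. Separation yields (iii).
\end{proof}

\section{Appendix II}
\subsection{A Penalized Bellman Inequality}\label{B1}
We start with a form of Filippov's theorem, which for semilinear inclusions is due to Frankowska \cite{fr90}. We include the usual proof in order to have the constants.

\begin{lem}\label{fil}
Assume $\mathrm{(A_1)}$ and $\mathrm{(A_2)}$. Let $(x,u)$ be a process on an interval $I$ with left endpoint $s$, let $\eta\in E$, and let $\eps:I\to(0,\infty)$ be locally integrable. Put $d(\tau)=d_{\Gamma(\tau,x(\tau))}(u(\tau))$ and
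$$
r(t)=M(t,s)\|\eta-x(s)\|+\int_s^tM(t,\tau)(d(\tau)+\eps(\tau))d\tau.
$$
If $\|x-x_0\|+r<\rho$ on $I$, then there is an admissible process $(\tilde x,\tilde u)$ on $I$ with $\tilde x(s)=\eta$, $\|\tilde x-x\|\le r$, and
$$
|L(\tau,\tilde x,\tilde u)-L(\tau,x,u)|\le lr+l_2(d+\eps)\quad\text{a.e.}
$$
\end{lem}

\begin{proof}
Start from $(x^0,u^0)=(x,u)$. Given $(x^n,u^n)$ with $\|x^n-x_0\|<\rho$, the multifunction $\Gamma(\cdot,x^n(\cdot))$ is measurable. It has a measurable selector $u^{n+1}$ with
$$
\|u^{n+1}-u^n\|\le d_{\Gamma(\cdot,x^n)}(u^n)+2^{-n-1}\eps.
$$
Let $(x^{n+1},u^{n+1})$ be the process starting at $\eta$. Put $a_N=\sum_{n=0}^N\|x^{n+1}-x^n\|$ and $b_N=\sum_{n=0}^N\|u^{n+1}-u^n\|$. Then
$$
b_N\le d+\eps+\gamma a_N,\qquad a_N(t)\le e^{\omega(t-s)}\|\eta-x(s)\|+\int_s^te^{\omega(t-\tau)}b_N\,d\tau.
$$
Gronwall's lemma gives $a_N\le r$, so the induction continues. The sequence converges to an admissible process with $\|\tilde x-x\|\le r$ and $\|\tilde u-u\|\le d+\eps+\gamma r$. Now apply $\mathrm{(A_2)}$.
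\end{proof}

Concatenation of processes gives the Bellman inequality
$$
V(s,x(s))\le\int_s^tL(\tau,x,u)d\tau+V(t,x(t))
$$
for admissible processes along which $L$ is integrable. Equality holds along $(x_0,u_0)$, so $V(t,x_0(t))$ is finite.

\begin{proof}[Proof of Proposition \ref{lip}]
Apply Lemma \ref{fil} on $[t,\infty)$ to an admissible process with $x(t)=\eta'$. By Fubini's theorem,
$$
\int_t^\infty|L(\tau,\tilde x,\tilde u)-L(\tau,x,u)|d\tau\le k(t)\|\eta-\eta'\|+\int_t^\infty(k+l_2)\eps\,d\tau.
$$
The last integral can be made arbitrarily small. Thus $V(t,\eta)\le V(t,\eta')+k(t)\|\eta-\eta'\|$ for all $\eta,\eta'$. As $V(t,x_0(t))$ is finite, $\mathrm{(A_3)}$ follows. Finally, $M(t,0)k(t)$ is a tail of the integral \eqref{int}.
\end{proof}

From now on we assume $\mathrm{(A_1)}$--$\mathrm{(A_3)}$. For a compact interval $I$ and a finite set $Y\subset E$, let $\M(I,Y)$ be the set of families $\mu=(\mu_y)_{y\in Y}$ of nonnegative functions in $L^\infty(I)$ with sum $1$. It is convex, weakly$^*$ compact and metrizable. Write $\bar\mu=\sum_y\mu_yy$. If $\mu^n\to\mu$ weakly$^*$ and the processes $(z^n,\bar\mu^n)$ and $(z,\bar\mu)$ have the same initial value, then $z^n\to z$ pointwise and boundedly. Indeed, each function $\tau\mapsto S(t-\tau)y$ is a uniform limit of step functions.

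\begin{lem}\label{bell}
Given $T,R>0$, the following holds for all sufficiently small $\theta$. If $(z,y)$ is a process on $I=[s,t]\subset[0,T]$ with $\|z(s)\|+\int_I\|y\|d\tau\le R$, then
\begin{equation}\label{pb}
W_\theta(s,z(s))\le W_\theta(t,z(t))+\int_I\Lambda_\theta(\tau,z,y)d\tau.
\end{equation}
If $\mu\in\M(I,Y)$ and $(z,\bar\mu)$ is a process with $\|z(s)\|+T\max_{y\in Y}\|y\|\le R$, then
\begin{equation}\label{rb}
W_\theta(s,z(s))\le W_\theta(t,z(t))+\int_I\sum_{y\in Y}\mu_y\Lambda_\theta(\tau,z,y)d\tau.
\end{equation}
\end{lem}

\begin{proof}
Let $(x,u)=(x_0+\theta z,u_0+\theta y)$. Both $\sup\|x-x_0\|$ and $\int_Id(\tau)d\tau$ are at most $c\theta$, where $c$ depends only on $T$ and $R$. So for small $\theta$ and a small constant $\eps$, Lemma \ref{fil} applies on every $[s',t']\subset I$ with $\eta=x(s')$. The Bellman inequality, $\mathrm{(A_3)}$ and Fubini's theorem give
$$
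V(s',x(s'))\le V(t',x(t'))+\int_{s'}^{t'}\big[L(\tau,x,u)+(k_{t'}+l_2)(d+\eps)\big]d\tau,
$$
where $k_{t'}(\tau)=M(t',\tau)k(t')+\int_\tau^{t'}M(\tau',\tau)l(\tau')d\tau'$. As $t'-\tau\to0$, we have $k_{t'}(\tau)-k(\tau)\to0$ uniformly on $[0,T]$. Sum over a partition of $I$, and let its mesh and $\eps$ tend to $0$. This yields
$$
V(s,x(s))\le V(t,x(t))+\int_I\Lambda(\tau,x,u)d\tau.
$$
Subtracting the equality along $(x_0,u_0)$ gives \eqref{pb}.

For \eqref{rb}, divide $I$ into $n$ equal intervals $J$, and each $J$ into pieces of lengths $\int_J\mu_y$. Let $y^n$ equal $y$ on the corresponding pieces. Then $\mathbf 1_{\{y^n=y\}}\to\mu_y$ weakly$^*$. Apply \eqref{pb} to the process $(z^n,y^n)$ starting at $z(s)$, and let $n\to\infty$ with $\theta$ fixed.
\end{proof}

\subsection{Proof of the Upper Estimate}\label{B2}
\begin{lem}\label{stat}
For a.e.\ $t>0$, and all $w\in E$ and $R>0$,
$$
\lim_{\theta\downarrow0}\ \sup_{|s-t|\le R\theta}|W_\theta(s,w)-W_\theta(t,w)|=0.
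$$
\end{lem}

\begin{proof}
By separability and the Lipschitz bounds, it suffices to prove this for a.e.\ $t\in(0,T)$ with $T$, $R$ and $w\in\operatorname{dom}A$ fixed. The constant pair $(w,-Aw)$ is a process. By \eqref{pb}, for small $\theta$ the function
$$
m_\theta(t)=W_\theta(t,w)+(\|w\|+\|Aw\|)\int_0^t\kappa\,d\tau
$$
is nondecreasing on $[0,T]$. Also $|m_\theta|\le c$, with $c$ independent of $\theta$. Let $\theta_n=n^{-2}$. For large $n$,
$$
\int_{R\theta_n}^{T-R\theta_n}[m_{\theta_n}(t+R\theta_n)-m_{\theta_n}(t-R\theta_n)]dt\le4cR\theta_n.
$$
These bounds are summable, so the nonnegative integrands tend to $0$ a.e. By monotonicity, the assertion holds along $\theta_n$. For $\theta_{n+1}\le\theta\le\theta_n$ we have
$$
|W_\theta(s,w)-W_{\theta_n}(s,w)|\le2k(s)\|w\|(1-\theta_{n+1}/\theta_n),
$$
which tends to $0$ uniformly on $[0,T]$. This gives the full limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
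Put $\lambda(t,y)=\Lambda(t,x_0(t),u_0(t)+y)-\Lambda(t,x_0(t),u_0(t))$ and $L_0(t)=L(t,x_0(t),u_0(t))$. Let $Z\subset\operatorname{dom}A$ be countable and dense in $E$. Almost every $t$ satisfies Lemma \ref{stat}, has $u_0(t)\in\Gamma(t,x_0(t))$, and is a Lebesgue point of $u_0$, of $L_0$ and of every $\lambda(\cdot,y)$ with $y\in Z$. Fix such a $t$.

For $w,y\in Z$, let $z(\tau)=w+(\tau-t)y/\theta$. Then $(z,y/\theta-Az)$ is a process on $[t,t+\theta]$, and the $L^1$ norm of its second component stays bounded as $\theta\downarrow0$. By \eqref{pb},
$$
W_\theta(t,w)-W_\theta(t+\theta,w+y)\le\frac1\theta\int_t^{t+\theta}\lambda(\tau,y)d\tau+\int_t^{t+\theta}\kappa(\|z\|+\|Az\|)d\tau.
$$
Lemma \ref{stat} gives $\limsup_{\theta\downarrow0}[W_\theta(t,w)-W_\theta(t,w+y)]\le\lambda(t,y)$. By density this holds for all $w,y\in E$. Thus
\begin{equation}\label{weier}
\ip{p}{y}\le V^\diamond_x(t,x_0(t);-y)\le\lambda(t,y)\quad\text{for all $y\in E$, $p\in-\partial^\diamond_xV(t,x_0(t))$}.
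\end{equation}
This proves (i), and shows that $u_0(t)$ minimizes $L(t,x_0(t),\cdot)-p$ over $\Gamma(t,x_0(t))$. At a minimizer of a Lipschitz function over a set, $0$ lies in the sum of the Clarke subdifferential and normal cone \cite[Corollary to Proposition 2.4.3]{cl83}. So (ii) follows. In the situation of (iii), minimality gives $p=\nabla_yL$, so $\partial_x^\diamond V(t,x_0(t))$ is the singleton $\{-\nabla_yL\}$.

For (iv), let $r\in\R$. Then $x_0(t+\theta r)=x_0(t)+\theta ru_0(t)+o(\theta)$. The Bellman equality and Lemma \ref{stat} give
$$
\frac{V(t+\theta r,x_0(t)+\theta w)-V(t,x_0(t))}{\theta}=W_\theta(t,w-ru_0(t))-rL_0(t)+o(1).
$$
Hence $V^\diamond(t,x_0(t);r,v)=V^\diamond_x(t,x_0(t);v-ru_0(t))-rL_0(t)$. This function majorizes $(h,\zeta)$ exactly when $\zeta\in\partial^\diamond_xV(t,x_0(t))$ and $h=-\ip{\zeta}{u_0(t)}-L_0(t)$. Now use (ii).
\end{proof}

\subsection{Construction of Multipliers}\label{B3}
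We cut $[0,T]$ at finitely many times and obtain adjoint pairs on the pieces by convex duality. A fixed point argument then matches the pieces and enforces the nonconvex conditions. Paying for a displacement of the state by means of the value function is an idea of Clarke and Vinter \cite{cv87}. The comparison of a function concave in one variable with a larger function convex in the other follows Fan's minimax inequality for two functions \cite{fan64}.

We use two classical facts about a nonempty compact convex subset $X$ of a Hausdorff locally convex space. The first is the minimax theorem \cite{si58}: if $Z$ is convex and $f:X\times Z\to\R$ is affine in each variable and continuous in the first, then $\max_X\inf_Zf=\inf_Z\max_Xf$. The second is the Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{ab06}: a multifunction $X\rightsquigarrow X$ with closed graph and nonempty convex values has a fixed point.

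\begin{lem}\label{piece}
Let $I=[s,t]$, and let $\theta_i\downarrow0$ be such that $W_{\theta_i}(t,\cdot)\to U^1$ pointwise. Let $C\subset E^*$ be nonempty, convex and weakly$^*$ compact, and let $U^0:E\to\R$ satisfy
$$
U^0\le\liminf_iW_{\theta_i}(s,\cdot),\qquad U^0(a)-U^0(a')\le\sigma(a-a',C)\quad\text{for all }a,a'.
$$
Let $\Sigma$ be a nonempty set of bounded measurable functions $I\to E$, compact for the supremum norm. Then there is an upper semicontinuous $\Phi:\K(I)\times\Sigma\to[-\infty,\infty)$, concave in $\pi$, such that:
\begin{enumerate}[\rm(i)]
\item $\Phi\le\Psi_I$;
\item for all $v\in\Sigma$ and $a,b\in E$, some $\pi\in\K(I)$ satisfies $-p(s)\in C$ and
$$
\Phi(\pi,v)+U^1(b)+\ip{p(t)}{b}-U^0(a)-\ip{p(s)}{a}\ge0.
$$
\end{enumerate}
\end{lem}

\begin{proof}
Take increasing finite sets $Y_j\ni0$ whose union is dense in $E$, and put
$$
\Phi_{ij}(\pi,v)=\int_I\Big\{\min_{y\in Y_j}[\Lambda_{\theta_i}(\tau,v,y)-\ip{p}{y}]-\ip{q}{v}\Big\}d\tau.
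$$
These functions are concave in $\pi$. For fixed $j$ they are uniformly bounded, and $|\Phi_{ij}(\pi,v)-\Phi_{ij}(\pi',v')|$ is at most
$$
\int_I\Big[2\kappa\|v-v'\|+\max_{y\in Y_j}|\ip{p-p'}{y}|\Big]d\tau+\Big|\int_I\ip{q-q'}{v}d\tau\Big|.
$$
So they are equicontinuous on the compact metrizable space $\K(I)\times\Sigma$. After passing to a subsequence, $\Phi_{ij}\to\Phi_j$ uniformly for each $j$. The $\Phi_j$ decrease, and $\Phi:=\inf_j\Phi_j$ is upper semicontinuous and concave in $\pi$.

(i): Fix $(\pi,v)$ and let
$$
h(\tau)=\inf_j\limsup_i\min_{y\in Y_j}[\Lambda_{\theta_i}(\tau,v(\tau),y)-\ip{p(\tau)}{y}].
$$
All the minima are at most $\kappa\|v\|$. Fatou's lemma and monotone convergence give $\Phi(\pi,v)\le\int_I[h-\ip{q}{v}]d\tau$. Fix $\tau$ with $h(\tau)>-\infty$. Choose $i_j\to\infty$ so that the minimum over $Y_j$ at index $i_j$ exceeds $h(\tau)-1/j$. A subsequence of $\Lambda_{\theta_{i_j}}(\tau,\cdot,\cdot)$ converges to a blow-up $G$. In the notation of Lemma \ref{mvi} with $p=p(\tau)$, it satisfies $\hat G(v(\tau))\ge h(\tau)$ and $\hat G(0)\le0$. That lemma gives $h(\tau)\le\sigma(v(\tau),Q(\tau,p(\tau)))$, which proves (i).

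(ii): Fix $v,a,b$ and $j$. Put $\K'=\{\pi\in\K(I)\mid-p(s)\in C\}$ and
$$
\ell(\pi)=U^1(b)+\ip{p(t)}{b}-U^0(a)-\ip{p(s)}{a}.
$$
For $\mu\in\M:=\M(I,Y_j)$, let
$$
F_i(\pi,\mu)=\ell(\pi)+\int_I\Big[\sum_y\mu_y\Lambda_{\theta_i}(\tau,v,y)-\ip{p}{\bar\mu}-\ip{q}{v}\Big]d\tau.
$$
We claim that for every sequence $\mu^i\in\M$ there is $\pi\in\K'$ with $\limsup_iF_i(\pi,\mu^i)\ge0$.

Along a subsequence, $\mu^i\to\mu$ weakly$^*$ and $\int_I\sum_y\mu^i_y\Lambda_{\theta_i}(\tau,v,y)d\tau$ tends to some $c\in\R$. Given $w\in E$, let $(z^i,\bar\mu^i)$ and $(z,\bar\mu)$ be the processes on $I$ starting at $w$. Apply \eqref{rb} to $(z^i,\bar\mu^i)$ with $\theta=\theta_i$, and pass to the limit:
$$
U^0(w)\le U^1(z(t))+c+\int_I\kappa\|z-v\|d\tau.
$$
Since $U^1$ is Lipschitz of rank $k(t)$, it follows that
$$
0\le c+U^1(b)-U^0(a)+\sigma(a-w,C)+k(t)\|b-z(t)\|+\int_I\kappa\|z-v\|d\tau.
$$
The right side is the maximum over $(\zeta,\pi)\in C\times\K(I)$ of
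$$
c+U^1(b)-U^0(a)+\ip{\zeta}{a-w}+\ip{p(t)}{b-z(t)}+\int_I\ip{q}{z-v}d\tau.
$$
By \eqref{dual}, this expression equals
$$
c+\ell(\pi)-\int_I[\ip{p}{\bar\mu}+\ip{q}{v}]d\tau+\ip{\zeta+p(s)}{a-w}.
$$
By the minimax theorem, one pair $(\zeta,\pi)$ makes it nonnegative for all $w\in E$. This forces $\zeta=-p(s)$, so $\pi\in\K'$. The remaining terms are the limit of $F_i(\pi,\mu^i)$ along the subsequence. The claim is proved, and in particular $\K'\ne\emptyset$.

Now $\min_\mu F_i(\pi,\mu)=\Phi_{ij}(\pi,v)+\ell(\pi)$. By the minimax theorem and compactness of $\M$, there is $\mu^i$ with
$$
\max_{\K'}F_i(\cdot,\mu^i)=\max_{\K'}[\Phi_{ij}(\cdot,v)+\ell].
$$
The claim and uniform convergence show that $\{\pi\in\K'\mid\Phi_j(\pi,v)+\ell(\pi)\ge0\}$ is nonempty. These compact sets decrease with $j$, and any point of their intersection satisfies (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
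We treat two cases together. In the \emph{prescribed case}, $x^*\in\partial^-_xV(0,\xi)$ and $\bar v\in E$ are given. In the \emph{free case} there is no $x^*$, and $\bar v=0$.

\emph{Step 1: Broken adjoint pairs.} Fix $0=t_0<\dots<t_N=T$ and put $I_m=[t_{m-1},t_m]$. Choose $\theta_i\downarrow0$ so that $W_{\theta_i}(t_m,\cdot)$ converges to a blow-up $U_m$ for each $m$, and $U_N(\bar v)=V^-_x(T,x_0(T);\bar v)$. Let $C_m=k(t_m)B^*$. In the prescribed case, redefine $U_0=x^*$ and $C_0=\{x^*\}$. In both cases Lemma \ref{piece} applies on $I_m$ with $(U^0,U^1,C)=(U_{m-1},U_m,C_{m-1})$. Hence
$$
\K=C_0\times\prod_{m=1}^N\{\pi_m=(p_m,q_m)\in\K(I_m)\mid-p_m(t_{m-1})\in C_{m-1}\}
$$
is nonempty, convex, compact and metrizable. For $\pi=(\zeta_0^-,\pi_1,\dots,\pi_N)\in\K$, put
$$
\zeta_m^-=-p_m(t_m)\quad(1\le m\le N),\qquad\zeta_m^+=-p_{m+1}(t_m)\quad(0\le m<N),
$$
and $\chi(\pi)=U_N(\bar v)-\ip{\zeta_N^-}{\bar v}$. Note that $\zeta_m^-\in C_m$. We claim that some $\pi\in\K$ with $\chi(\pi)\ge0$ satisfies:
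\begin{enumerate}[(1)]
\item $\Psi_{I_m}(\pi_m,v)\ge0$ for all $v$ and $1\le m\le N$;
\item $\zeta_m^-=\zeta_m^+$ for $0\le m<N$;
\item $\zeta_m^-\in\partial^\natural_xV(t_m,x_0(t_m))$ for $0\le m\le N$.
\end{enumerate}

\emph{Step 2: A continuous family of variations.} Suppose the claim is false. By semicontinuity and compactness, $\{\chi\ge0\}$ is covered by finitely many open sets $O_j\subset\K$ with the following property. There is $\delta>0$ such that each $j$ is assigned an index $m$ and one of these three objects:
\begin{enumerate}[(1)]
\item a function $v^j$ with $\Psi_{I_m}(\pi_m,v^j)\le-\delta$ on $O_j$;
\item a vector $e^j$ with $\ip{\zeta_m^+-\zeta_m^-}{e^j}\le-\delta$ on $O_j$;
\item a compact field $\psi^j$ with $\Delta^\natural(\psi^j,\zeta_m^-)\le-\delta$ on $O_j$, where $\Delta^\natural$ refers to $V(t_m,\cdot)$ at $x_0(t_m)$.
\end{enumerate}
Let $J^1_m,J^2_m,J^3_m$ be the corresponding sets of indices $j$. In the prescribed case $J_0^3$ is empty, because $x^*\in\partial^\natural_xV(0,\xi)$. Thus $U_m$ is a blow-up whenever $J_m^3\ne\emptyset$.

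Choose continuous $\alpha_j:\K\to\R_+$ with $\{\alpha_j>0\}=O_j$. The open sets $\{\chi<n\delta\sum_j\alpha_j\}$ increase with $n$ and cover $\K$. After multiplying the $\alpha_j$ by a large constant, we therefore have
\begin{equation}\label{gap}
\chi-\delta\sum_j\alpha_j\le-2\eps\quad\text{on }\K
\end{equation}
for some $\eps>0$. For $j\in J^3_m$, let $\eta^j$ be the deformation given by Lemma \ref{deform} for $U_m$, $\psi^j$ and $\delta$. Choose the error terms $\eps_j$ in that lemma so that their total is at most $\eps$. Define
$$
v_m(\pi)=\sum_{j\in J_m^1}\alpha_j(\pi)v^j,\qquad a_m(\pi)=\sum_{j\in J^2_m}\alpha_j(\pi)e^j\quad(m<N),\qquad a_N(\pi)=\bar v.
$$
Let $b_m(\pi)$ be obtained from $a_m(\pi)$ by applying the maps $\eta^j(\alpha_j(\pi),\cdot)$, $j\in J^3_m$, one after another in a fixed order. All of $v_m,a_m,b_m$ are norm continuous in $\pi$. Let $\Phi_m$ be the function given by Lemma \ref{piece} on $I_m$ for $\Sigma=v_m(\K)$.

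For $\pi,\hat\pi\in\K$, with $\hat\zeta_m^\pm$ denoting the functionals attached to $\hat\pi$, set
\begin{align*}
\Theta(\hat\pi,\pi)={}&\sum_{m=1}^N\Phi_m(\hat\pi_m,v_m(\pi))+\sum_{m=0}^N(U_m-\hat\zeta_m^-)(b_m(\pi))\\
&-\sum_{m=0}^{N-1}(U_m-\hat\zeta_m^+)(a_m(\pi)).
\end{align*}
We estimate $\Theta(\pi,\pi)$, omitting the argument $\pi$. If $\alpha_j>0$, then $\pi\in O_j$. If $\alpha_j=0$, then the object with index $j$ has no effect. So Lemmas \ref{piece}(i), \ref{psi} and \ref{deform} give
\begin{gather*}
\Phi_m(\pi_m,v_m)\le-\delta\sum_{j\in J_m^1}\alpha_j,\\
(U_m-\zeta_m^-)(b_m)\le(U_m-\zeta_m^-)(a_m)+\sum_{j\in J^3_m}(\eps_j-\delta\alpha_j).
\end{gather*}
For $m<N$,
$$
(U_m-\zeta_m^-)(a_m)-(U_m-\zeta_m^+)(a_m)=\ip{\zeta_m^+-\zeta_m^-}{a_m}\le-\delta\sum_{j\in J^2_m}\alpha_j,
$$
while $(U_N-\zeta_N^-)(a_N)=\chi$. Adding these and using \eqref{gap}, we get
\begin{equation}\label{neg}
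\Theta(\pi,\pi)\le-\eps\quad\text{for all }\pi\in\K.
\end{equation}

\emph{Step 3: The fixed point.} The function $\Theta$ is upper semicontinuous on $\K\times\K$ and concave in $\hat\pi$. So the multifunction
$$
\pi\rightsquigarrow\{\hat\pi\in\K\mid\Theta(\hat\pi,\pi)\ge0\}
$$
has a closed graph and convex values. Its values are nonempty. Indeed, since $-U_0(b_0)\le\sigma(-b_0,C_0)$, some $\hat\zeta_0^-\in C_0$ satisfies $(U_0-\hat\zeta_0^-)(b_0)\ge0$. For $1\le m\le N$, Lemma \ref{piece}(ii) gives $\hat\pi_m$ with
$$
\Phi_m(\hat\pi_m,v_m)+(U_m-\hat\zeta_m^-)(b_m)-(U_{m-1}-\hat\zeta^+_{m-1})(a_{m-1})\ge0.
$$
The sum of these $N+1$ inequalities is $\Theta(\hat\pi,\pi)\ge0$. The multifunction therefore has a fixed point, contradicting \eqref{neg}. This proves the claim of Step 1.

\emph{Step 4: Passage to all times.} For a finite set $P\subset[0,T]$ containing $0$ and $T$, let $\mathcal S_P$ be the set of pairs in $\K([0,T])$ that satisfy condition (iii) of Definition \ref{mult}, and condition (i) at the points of $P$. In the prescribed case we also require the two relations in (c). By Lemma \ref{psi} and Proposition \ref{chain}, $\mathcal S_P$ is closed. It is nonempty, because by (2) the pieces found in Step 1 join into one adjoint pair. The sets $\mathcal S_P$ decrease as $P$ grows, so their intersection $\mathcal S^T$ is nonempty and compact.

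Every element of $\mathcal S^T$ satisfies (i) and (iii). Since $\partial^\natural_xV\subset\partial^\diamond_xV\subset k(t)B^*$, it satisfies (v), and Theorem \ref{upper} gives (ii) and (iv). This proves (c).

Finally, take $\bar v=0$ in either case. Restriction maps $\mathcal S^{n+1}$ continuously into $\mathcal S^n$. An inverse limit of nonempty compact Hausdorff spaces is nonempty, and its elements here are multipliers on $\R_+$. This proves (a) and (b). The transversality condition follows from (v) and Proposition \ref{lip}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
The equation for $p$ has a unique continuous solution, by Picard iteration. By $\mathrm{(A_4)}$, for a.e.\ $\tau$ and all $v\in E$,
\begin{equation}\label{tang}
\limsup_{\theta\downarrow0}\Lambda_\theta(\tau,v,D(\tau)v)\le\ip{g(\tau)}{v}.
\end{equation}
We first argue as in \cite{fs}. Given $t$ and $v$, let $z$ solve $\dot z=Dz$ on $[0,t]$ with $z(t)=v$. From \eqref{pb}, \eqref{tang} and Fatou's lemma,
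$$
\ip{x^*}{z(0)}\le V^-_x(t,x_0(t);v)+\int_0^t\ip{g}{z}d\tau.
$$
By \eqref{dual}, the integral equals $\ip{p(t)}{v}+\ip{x^*}{z(0)}$. Hence $-p(t)\in\partial^-_xV(t,x_0(t))$. Conditions (i), (ii), (iv) and (v) follow from Proposition \ref{chain} and Theorem \ref{upper}.

For (iii), fix $t$ at which \eqref{weier} and \eqref{tang} hold. Let $G$ be a blow-up of $\Lambda(t,\cdot,\cdot)$ at $(x_0(t),u_0(t))$, and form $\hat G$ with $p=p(t)$. By \eqref{weier}, $\hat G(0)=0$. By \eqref{tang},
$$
\hat G(-v)\le G(-v,-D(t)v)+\ip{p(t)}{D(t)v}\le-\ip{q(t)}{v}.
$$
Lemma \ref{mvi} now gives $\ip{q(t)}{v}\le\hat G(0)-\hat G(-v)\le\sigma(v,Q(t,p(t)))$ for all $v\in E$. This is (iii).
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ab06} C.\,D. Aliprantis and K.\,C. Border, \emph{Infinite Dimensional Analysis}, 3rd ed., Springer, 2006.
\bibitem{bs79} L.\,M. Benveniste and J.\,A. Scheinkman, On the differentiability of the value function in dynamic models of economics, \emph{Econometrica} 47 (1979).
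\bibitem{bfv15} P. Bettiol, H. Frankowska and R.\,B. Vinter, Improved sensitivity relations in state constrained optimal control, \emph{Appl. Math. Optim.} 71 (2015).
\bibitem{bcf13} R. Boucekkine, C. Camacho and G. Fabbri, Spatial dynamics and convergence: the spatial AK model, \emph{J. Econom. Theory} 148 (2013).
\bibitem{cd00} I. Campa and M. Degiovanni, Subdifferential calculus and nonsmooth critical point theory, \emph{SIAM J. Optim.} 10 (2000).
\bibitem{cf92} P. Cannarsa and H. Frankowska, Value function and optimality conditions for semilinear control problems, \emph{Appl. Math. Optim.} 26 (1992).
\bibitem{cf18} P. Cannarsa and H. Frankowska, Value function, relaxation, and transversality conditions in infinite horizon optimal control, \emph{J. Math. Anal. Appl.} 457 (2018).
\bibitem{cfs15} P. Cannarsa, H. Frankowska and T. Scarinci, Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control, \emph{SIAM J. Control Optim.} 53 (2015).
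\bibitem{cv77} C. Castaing and M. Valadier, \emph{Convex Analysis and Measurable Multifunctions}, Springer, 1977.
\bibitem{cl83} F.\,H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, 1983.
\bibitem{cv87} F.\,H. Clarke and R.\,B. Vinter, The relationship between the maximum principle and dynamic programming, \emph{SIAM J. Control Optim.} 25 (1987).
\bibitem{dm94} M. Degiovanni and M. Marzocchi, A critical point theory for nonsmooth functionals, \emph{Ann. Mat. Pura Appl.} 167 (1994).
\bibitem{fan64} K. Fan, Sur un th\'eor\`eme minimax, \emph{C. R. Acad. Sci. Paris} 259 (1964).
\bibitem{fa99} H.\,O. Fattorini, \emph{Infinite Dimensional Optimization and Control Theory}, Cambridge University Press, 1999.
\bibitem{fr90} H. Frankowska, A priori estimates for operational differential inclusions, \emph{J. Differential Equations} 84 (1990).
\bibitem{fs} H. Frankowska and N. Sagara, Value functions and optimality conditions for nonconvex variational problems with an infinite horizon in Banach spaces, \emph{Math. Oper. Res.} 47 (2022); arXiv:1801.00400.
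\bibitem{io86} A.\,D. Ioffe, Approximate subdifferentials and applications II, \emph{Mathematika} 33 (1986).
\bibitem{io97} A.\,D. Ioffe, Euler--Lagrange and Hamiltonian formalisms in dynamic optimization, \emph{Trans. Amer. Math. Soc.} 349 (1997).
\bibitem{kh15} D. Khlopin, On Lipschitz continuity of value functions for infinite horizon problem, arXiv:1508.06777.
\bibitem{mp92} P. Michel and J.-P. Penot, A generalized derivative for calm and stable functions, \emph{Differential Integral Equations} 5 (1992).
\bibitem{mo95} B.\,S. Mordukhovich, Discrete approximations and refined Euler--Lagrange conditions for nonconvex differential inclusions, \emph{SIAM J. Control Optim.} 33 (1995).
\bibitem{mo06} B.\,S. Mordukhovich, \emph{Variational Analysis and Generalized Differentiation I}, Springer, 2006.
\bibitem{mo07} B.\,S. Mordukhovich, Variational analysis of evolution inclusions, \emph{SIAM J. Optim.} 18 (2007).
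\bibitem{mw15} B.\,S. Mordukhovich and D. Wang, Optimal control of semilinear unbounded evolution inclusions with functional constraints, \emph{J. Optim. Theory Appl.} 167 (2015).
\bibitem{si58} M. Sion, On general minimax theorems, \emph{Pacific J. Math.} 8 (1958).
\bibitem{th91} L. Thibault, On subdifferentials of optimal value functions, \emph{SIAM J. Control Optim.} 29 (1991).
\bibitem{tr95} J.\,S. Treiman, The linear nonconvex generalized gradient and Lagrange multipliers, \emph{SIAM J. Optim.} 5 (1995).
\bibitem{vi88} R.\,B. Vinter, New results on the relationship between dynamic programming and the maximum principle, \emph{Math. Control Signals Systems} 1 (1988).
\bibitem{vz97} R.\,B. Vinter and H. Zheng, The extended Euler--Lagrange condition for nonconvex variational problems, \emph{SIAM J. Control Optim.} 35 (1997).
\bibitem{wa81} J. Warga, Fat homeomorphisms and unbounded derivate containers, \emph{J. Math. Anal. Appl.} 81 (1981).
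\bibitem{za88} D. Zagrodny, Approximate mean value theorem for upper subderivatives, \emph{Nonlinear Anal.} 12 (1988).
\end{thebibliography}
\end{document}
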